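# The optimal size of variational principles for the Z-eigenvalues of symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every second-order critical point of Auchmuty's variational principle for a symmetric matrix is a global minimizer. We determine the cost of recovering this property approximately for symmetric tensors of fixed order $m\ge3$ and dimension $n\ge3$. We consider all $C^2$ objectives that depend monotonically on the tensor through one linear functional at each point, and whose minimum is a strictly decreasing function of the largest modulus of a Z-eigenvalue. Let $N$ be the least number of variables for which every second-order critical point gives this modulus within a factor $\alpha>1$. We prove that
$$\log N\asymp\log n+n\log\frac1{1-\alpha^{-2/(m-2)}},$$
with constants depending only on $m$. The lower bound is unconditional, and it persists if a null set of tensors is discarded. The same formula gives the least order of a matrix, linear in the tensor, whose norm approximates the tensor spectral norm within $\alpha$.

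**Keywords:** symmetric tensors; Z-eigenvalues; variational principle; second-order critical point; spectral norm

**Mathematics Subject Classification:** 15A18, 15A69, 46B07, 90C26

## 1. Introduction

Eigenvalues of tensors were introduced by Lim [1] and Qi [2]. For a symmetric tensor $\mathcal A$, the largest modulus $\rho(\mathcal A)$ of a Z-eigenvalue is the spectral norm, and it determines the error of the best rank-one approximation. Computing it is NP-hard [3], so one usually runs a local method such as the shifted power method [4].

Auchmuty [5] expressed the extreme eigenvalues of symmetric matrices through unconstrained minimization. Han [6] carried this over to tensors of even order. Cao, Yang, Li and Jiang [7] treated every order, and applied a conjugate gradient method to
$$f_t(x)=\frac1{2m}(x^{\mathrm T}x)^m-\frac1m\mathcal Ax^m-\frac t2x^{\mathrm T}x,\qquad t\ge0.\tag{1.1}$$
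The minimum of $f_t$ determines the largest Z-eigenvalue when that eigenvalue is positive. For $m=2$, every second-order critical point is a global minimizer. For $m\ge3$, a local minimizer may belong to a much smaller eigenvalue. Is this a defect of (1.1) that a better variational principle, perhaps with more variables, would remove?

Extra variables do remove such points in low-rank semidefinite programming, for almost all costs [8], and the rank required there is known [9]. Levin, Kileel and Boumal [10] developed a general theory of smooth parametrizations, and showed that the usual tensor factorizations create spurious second-order critical points. Their obstruction for tensors concerns multilinear parametrizations.

The question is also related to the approximation of $\rho(\mathcal A)$. He, Li and Zhang [11] obtained the ratio $O(n^{m/2-1})$ in polynomial time. So [12] improved it to $O((n/\log n)^{m/2-1})$, and He, Hu, Jiang and Li [13] gave explicit sphere coverings with this ratio. Bhattiprolu et al. [14] obtained $O((n/q)^{m/2-1})$ in time $n^{O(q)}$. In the other direction, Tang, Han and Zhang [15] proved a conditional lower bound with the smaller exponent $m/4-1/2$. Unconditional size bounds are known for linear programming relaxations [16], and for additive approximations of separable quantum states [17, 18]. To our knowledge, the exponent $m/2-1$ was not known to be optimal for matrices depending linearly on $\mathcal A$.

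We answer the question for the class of exact variational principles in Definition 1, which contains (1.1). For fixed $m\ge3$ and all $n\ge3$, we prove the following.

- We determine, up to a constant factor, the logarithm of the number of variables needed for all second-order critical points to approximate $\rho(\mathcal A)$ within $\alpha$ (Theorem 5). With at most $N$ variables, where $n^C\le N\le e^n$, the best ratio has order $(n/\log N)^{m/2-1}$. The ratio $1+\varepsilon$, for $\varepsilon\le1/2$, takes $(1/\varepsilon)^{\Theta(n)}$ variables.
- The same bounds hold for the largest Z-eigenvalue when $m$ is odd. When $m$ is even, no principle for the largest Z-eigenvalue has a finite ratio.
- The same bounds hold for linear maps from tensors to matrices (Theorem 4). Thus sphere covering is optimal among all such maps, up to a constant factor in $\log N$.
- Every principle with $N$ variables loses a factor of order $(n/\log N)^{m/2-1}$ already on tensors of rank two. Under a nondegeneracy condition, the bad point is a true local minimizer (Theorem 6).

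Section 2 reduces the problem to linear matrix pencils and gives the upper bound. Section 3 proves a moment inequality and deduces the lower bounds. Section 4 contains the rank-two result and examples.

## 2. Variational principles for the Z-eigenvalues of symmetric tensors

Fix $m\ge3$. The letters $c,C$ denote positive constants that depend only on $m$ and may change from line to line. Let $\mathbb S^{[m,n]}$ be the space of real symmetric tensors of order $m$ and dimension $n$, with the Frobenius inner product. Write $\mathcal Ax^m=\langle\mathcal A,x^{\otimes m}\rangle$ and $\mathcal Ax^{m-1}=\frac1m\nabla(\mathcal Ax^m)$.

A real number $\lambda$ is a Z-eigenvalue if $\mathcal Ax^{m-1}=\lambda x$ for a real unit vector $x$. The largest Z-eigenvalue and the largest modulus of a Z-eigenvalue are
$$\lambda_{\max}(\mathcal A)=\max_{\|x\|=1}\mathcal Ax^m,\qquad\rho(\mathcal A)=\max_{\|x\|=1}|\mathcal Ax^m|.$$
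They coincide for odd $m$.

For any tensor $\mathcal T$ of order $r$, let $\|\mathcal T\|_\sigma$ be the maximum of $|\langle\mathcal T,x_1\otimes\cdots\otimes x_r\rangle|$ over unit vectors. Banach's theorem [19] states that $\|\mathcal A\|_\sigma=\rho(\mathcal A)$ for symmetric $\mathcal A$. We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_F$ for the Frobenius norm.

A *second-order critical point* of a $C^2$ function on a manifold is a point with zero gradient and positive semidefinite Hessian. This does not depend on the chart.

**Definition 1.** Let $\mu$ be either $\rho$ or $\lambda_{\max}$, and let $\mathcal M$ be a smooth $N$-dimensional manifold without boundary. Let $\varphi:\mathcal M\to\mathbb S^{[m,n]}$ and $\Psi:\mathcal M\times\mathbb R\to\mathbb R$ be $C^2$, with $\partial_s\Psi(y,s)<0$ everywhere. The family
$$F_{\mathcal A}(y)=\Psi\big(y,\langle\mathcal A,\varphi(y)\rangle\big)$$
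is a *$\mu$-principle of size $N$* if there is a strictly decreasing function $\omega$ on $(0,\infty)$ such that
$$\min_{y\in\mathcal M}F_{\mathcal A}(y)=\omega(\mu(\mathcal A))\quad\text{whenever }\mu(\mathcal A)>0,\tag{2.1}$$
with the minimum attained.

The principle has *ratio* $\alpha\ge1$ if, for almost every $\mathcal A$ with $\mu(\mathcal A)>0$, every second-order critical point $y$ satisfies $F_{\mathcal A}(y)\le\omega(\mu(\mathcal A)/\alpha)$.

Every $C^2$ objective that is affine in $\mathcal A$ and satisfies (2.1) is included. We assume no symmetry, degree bound or computability of $\varphi$ and $\Psi$.

**Definition 2.** A *pencil of order $N$* is a linear map $L$ from $\mathbb S^{[m,n]}$ to real symmetric $N\times N$ matrices. It is *contractive* if $\|L(\mathcal B)\|\le\rho(\mathcal B)$ for all $\mathcal B$. It has *distortion* $\alpha$ if
$$\rho(\mathcal B)/\alpha\le\|L(\mathcal B)\|\le\rho(\mathcal B)\quad\text{for all }\mathcal B.$$

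We use the following elementary fact several times. If $\pm X\preceq R$, then $X$ vanishes on $\ker R$. Moreover $\|R^{-1/2}XR^{-1/2}\|\le1$, where the inverse is taken on the range of $R$. Hence
$$|\psi^{\mathrm T}X\psi'|\le(\psi^{\mathrm T}R\psi)^{1/2}(\psi'^{\mathrm T}R\psi')^{1/2}.\tag{2.2}$$

In the spirit of [10], we fix a point and study the data for which it is second-order critical. For a unit vector $u$, put
$$T_u=\{\mathcal B\in\mathbb S^{[m,n]}:\mathcal Bu^{m-1}=0\}.$$
This space has codimension $n$. It contains the symmetric tensors on $u^\perp$, which we identify with $\mathbb S^{[m,n-1]}$.

**Lemma 1.** Consider a $\mu$-principle of size $N$. Fix $\lambda>0$ and a unit vector $u$, write $\mathcal A(\mathcal B)=\lambda(u^{\otimes m}+\mathcal B)$, and let $y$ minimize $F_{\mathcal A(0)}$. Let $H$ be the Hessian of $F_{\mathcal A(0)}$ at $y$ in a chart. There is a linear map $L$ from $T_u$ to symmetric $N\times N$ matrices with the following properties.

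(i) For every $\mathcal B\in T_u$, the point $y$ is critical for $F_{\mathcal A(\mathcal B)}$, with value $\omega(\lambda)$ and Hessian $H^{1/2}(I-L(\mathcal B))H^{1/2}$. It is second-order critical exactly when $L(\mathcal B)\preceq I$.

(ii) If $\mathcal B$ is a tensor on $u^\perp$ and $\mu(\mathcal B)\le1$, then $L(\mathcal B)\preceq I$. In particular, $L$ is contractive on $\mathbb S^{[m,n-1]}$.

*Proof.* First let $\mathcal B\in T_u$ satisfy $\rho(\mathcal B)\le2^{-m}$. Write a unit vector as $x=tu+w$ with $w\perp u$. The expansion of $\mathcal Bx^m$ has no terms of degree $0$ or $1$ in $w$. By Banach's theorem,
$$|(u^{\otimes m}\pm\mathcal B)x^m|\le t^2+2^m\rho(\mathcal B)\|w\|^2\le1.$$
The value at $x=u$ is $1$. Thus $\mu(\mathcal A(\pm\mathcal B))=\lambda$, and (2.1) gives $F_{\mathcal A(\pm\mathcal B)}(y)\ge F_{\mathcal A(0)}(y)$.

Put $b(z)=\lambda\langle\mathcal B,\varphi(z)\rangle$. Since $\Psi$ is strictly decreasing in $s$, the last two inequalities force $b(y)=0$. Therefore $y$ also minimizes $F_{\mathcal A(\mathcal B)}$. Comparing gradients at $y$ gives $\nabla b(y)=0$. By linearity, $b(y)=0$ and $\nabla b(y)=0$ for every $\mathcal B\in T_u$.

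By the chain rule, $y$ is critical for every $F_{\mathcal A(\mathcal B)}$, with value $\omega(\lambda)$ and Hessian $H-\kappa\nabla^2b(y)$. Here $\kappa=-\partial_s\Psi(y,\langle\mathcal A(0),\varphi(y)\rangle)$ does not depend on $\mathcal B$. For small $\mathcal B$ we have $\pm\kappa\nabla^2b(y)\preceq H$. Hence $\nabla^2b(y)$ vanishes on $\ker H$ for every $\mathcal B$, and (i) holds with
$$L(\mathcal B)=\kappa H^{-1/2}\,\nabla^2b(y)\,H^{-1/2}.$$

If $\mathcal B$ is a tensor on $u^\perp$, then $(u^{\otimes m}+\mathcal B)x^m=t^m+\mathcal Bw^m$, so
$$\mu(\mathcal A(\mathcal B))=\lambda\max\{1,\mu(\mathcal B)\}.\tag{2.3}$$
When $\mu(\mathcal B)\le1$, the point $y$ is therefore a global minimizer of $F_{\mathcal A(\mathcal B)}$, and $L(\mathcal B)\preceq I$. Applying this to $\pm\mathcal B$ gives contractivity. □

**Theorem 1.** Let $n\ge3$ and $\alpha\ge1$.

(i) A $\mu$-principle of size $N$ and ratio $\alpha$ on $\mathbb S^{[m,n]}$ yields a pencil $L$ of order $N$ on $\mathbb S^{[m,n-1]}$ such that
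$$\mu(\mathcal B)\le1\ \Longrightarrow\ L(\mathcal B)\preceq I\ \Longrightarrow\ \mu(\mathcal B)\le\alpha.\tag{2.4}$$
This pencil has distortion $\alpha$.

(ii) A pencil of order $N$ and distortion $\alpha$ on $\mathbb S^{[m,n]}$ yields a polynomial $\rho$-principle on $\mathbb R^{2N+n+2}$, affine in $\mathcal A$. It has ratio $\alpha$, with no exceptional tensors.

*Proof.* (i) We first deal with the exceptional null set. The triples $(\lambda,u,\mathcal B)$ with $\lambda>0$, $\|u\|=1$ and $\mathcal B\in T_u$ form a connected analytic manifold of dimension $\dim\mathbb S^{[m,n]}$. At $(1,u,0)$, the map $\pi(\lambda,u,\mathcal B)=\lambda(u^{\otimes m}+\mathcal B)$ has differential
$$(\dot\lambda,\dot u,\dot{\mathcal B})\mapsto\dot\lambda u^{\otimes m}+m\,\mathrm{Sym}(u^{\otimes(m-1)}\otimes\dot u)+\dot{\mathcal B},\qquad\dot u\perp u,\quad\dot{\mathcal B}\in T_u.$$
Contracting the right side with $u^{\otimes(m-1)}$ gives $\dot\lambda u+\dot u$, so this differential is injective. By analyticity, $\pi$ is a local diffeomorphism almost everywhere. Preimages of null sets are therefore null.

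By Fubini's theorem, we can choose $(\lambda,u)$ such that $\mathcal A(\mathcal B)$ is nonexceptional for almost every $\mathcal B\in T_u$. Take $y$ and $L$ from Lemma 1. The set $\Sigma=\{\mathcal B\in T_u:L(\mathcal B)\preceq I\}$ is convex and has nonempty interior. For almost every $\mathcal B\in\Sigma$, we have
$$\omega(\lambda)=F_{\mathcal A(\mathcal B)}(y)\le\omega\big(\mu(\mathcal A(\mathcal B))/\alpha\big).$$
Thus $\mu(\mathcal A(\mathcal B))\le\alpha\lambda$, and by continuity this holds throughout $\Sigma$. Now (2.3) and Lemma 1(ii) give (2.4). Applying (2.4) to $\pm\mathcal B$ gives the distortion bound.

(ii) For $x\in\mathbb R^n$, $a,b\in\mathbb R$ and $p,q\in\mathbb R^N$, define $F_{\mathcal A}=\frac12s^2-\ell$, where
$$s=\tfrac12(a^2+b^2)(1+\|x\|^{2m})+\|p\|^2+\|q\|^2,$$
$$\ell=(a^2-b^2)\mathcal Ax^m+p^{\mathrm T}L(\mathcal A)p-q^{\mathrm T}L(\mathcal A)q.$$
Since $\ell\le\rho(\mathcal A)s$, we have $F_{\mathcal A}\ge-\rho(\mathcal A)^2/2$. For equality, take $p=q=0$ and a unit maximizer $x$ of $|\mathcal Ax^m|$. Then take $(a^2,b^2)=(\rho(\mathcal A),0)$ or $(0,\rho(\mathcal A))$, according to the sign of $\mathcal Ax^m$. So (2.1) holds with $\omega(\lambda)=-\lambda^2/2$.

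Consider a second-order critical point. Differentiating along the scaling of $(a,b,p,q)$ gives $\ell=s^2$, so $F_{\mathcal A}=-s^2/2$. The conditions in $p$ are
$$(sI-L(\mathcal A))p=0,\qquad sI-L(\mathcal A)+2pp^{\mathrm T}\succeq0.$$
An eigenvector of $L(\mathcal A)$ with eigenvalue above $s$ would be orthogonal to $p$ and would violate the second condition. The same argument applies to $q$ and $-L(\mathcal A)$. Hence $s\ge\|L(\mathcal A)\|\ge\rho(\mathcal A)/\alpha$. □

For $\alpha>1$, put
$$\tau=\alpha^{-1/(m-2)},\qquad\Lambda(n,\alpha)=\log n+n\log\frac1{1-\tau^2}.\tag{2.5}$$
The next construction is the sphere covering method of [12, 13]. We include it to cover all values of $\alpha$.

**Theorem 2.** For $n\ge2$ and $\alpha>1$, there is a pencil on $\mathbb S^{[m,n]}$ with distortion $\alpha$ and order at most $\exp(C\Lambda(n,\alpha))$.

*Proof.* We construct a set $V$ of unit vectors with $\max_{v\in V}v^{\mathrm T}x\ge\tau\|x\|$ for all $x$. Recall that the unit sphere of $\mathbb R^d$ has a $\delta$-net with at most $(1+2/\delta)^d$ points.

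If $\tau>1/2$, take a $\sqrt{1-\tau^2}$-net of the sphere.

If $\tau\le1/2$, split the coordinates into $b=\min\{n,\lfloor1/(4\tau^2)\rfloor\}$ blocks of size at most $\lceil n/b\rceil\le1+8n\tau^2$. Take the union of $1$-nets of the unit spheres of these blocks. Every unit vector has a block of norm at least $b^{-1/2}\ge2\tau$, so this set works.

In both cases $\log|V|\le C\Lambda(n,\alpha)$. Let $L(\mathcal A)$ be the direct sum of the $n\times n$ matrices $\mathcal A(v_1,\dots,v_{m-2},\cdot,\cdot)$ over all $v_i\in V$. It is contractive by Banach's theorem. Start with a maximizer of the multilinear form and replace its first $m-2$ arguments, one at a time, by elements of $V$. Each replacement can be chosen to keep a fraction $\tau$ of the value. Thus $\|L(\mathcal A)\|\ge\tau^{m-2}\rho(\mathcal A)$. □

## 3. A moment inequality and the optimal size

We will show that a small contractive pencil nearly annihilates most rank-one tensors. Dividing the indices of a Gaussian matrix chaos into two groups is familiar from the noncommutative Khintchine inequalities of Haagerup and Pisier [20]. The additional step here is the regrouping in Lemma 2, which supplies the sharp dependence on the degree.

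We need three standard Gaussian facts. For the first two, see [21, Chapters 3 and 5]. Let $g$ be a standard Gaussian vector, and let $P$ be a symmetric tensor of order $p$ with entries in a Euclidean space. Its Wick polynomial $P[g]$ is the projection of $\langle P,g^{\otimes p}\rangle$ onto the Hermite polynomials of degree $p$.

**(G1)** Every vector-valued polynomial of degree at most $D$ is an orthogonal sum of Wick polynomials of degrees at most $D$, and $\mathbb E\|P[g]\|_F^2=p!\|P\|_F^2$. The expectation of a product of Wick polynomials is the sum of the contractions over all pairings of their indices in which no two indices of the same factor are paired.

**(G2)** If $\Phi$ is a polynomial of degree at most $d$ with values in a Euclidean space, then $\|\Phi\|_{L^a}\le(a-1)^{d/2}\|\Phi\|_{L^2}$ for $a\ge2$. The vector-valued statement follows from the scalar one by Minkowski's inequality.

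**(G3)** If $\xi$ is a standard Gaussian tensor of order $0\le r\le m$ and dimension $n$, then $(\mathbb E\|\xi\|_\sigma^t)^{1/t}\le C\sqrt{n+t}$ for $t\ge1$. Indeed, a $1/(2m)$-net bounds $\|\xi\|_\sigma$ by twice the largest modulus of at most $(1+4m)^{mn}$ standard normal variables.

Let $L$ be a contractive pencil of order $N$. Extend it to all tensors of order $m$ by $L(\mathcal T)=L(\mathrm{Sym}\,\mathcal T)$. Then
$$\|L(\mathcal T)\|\le\|\mathcal T\|_\sigma.\tag{3.1}$$
For a multi-index $\mathbf i$, let $e_{\mathbf i}$ be the corresponding tensor product of coordinate vectors.

**Lemma 2.** Let $r,s,h,p\ge0$ be integers with $r+s+2h=m$. Let $P$ and $Q$ be symmetric tensors of dimension $n$ and orders $r+p$ and $s+p$, whose entries are $N\times N$ matrices. Put
$$\Gamma_{r,s,h}=\sum_{\mathbf i\in[n]^r}\sum_{\mathbf j\in[n]^s}\sum_{\mathbf k\in[n]^p}\big\langle Q_{\mathbf{jk}},\,L(e_{\mathbf i}\otimes e_{\mathbf j}\otimes I_n^{\otimes h})P_{\mathbf{ik}}\big\rangle.$$
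Then
$$|\Gamma_{r,s,h}|\le C\,\frac{n+p}{p+1}\,\|P\|_F\|Q\|_F.$$

*Proof.* Let $q=\lfloor p/m\rfloor$, $V=(\mathbb R^n)^{\otimes r}$ and $W=(\mathbb R^n)^{\otimes s}$. A zeroth tensor power is $\mathbb R$. Divide the $p$ shared indices into $q$ groups of length $r$, $q$ groups of length $s$, and a remainder. Absorb the remainder and the matrix entries into a Euclidean space $E$. Then
$$P\in V^{\otimes(q+1)}\otimes W^{\otimes q}\otimes E,\qquad Q\in V^{\otimes q}\otimes W^{\otimes(q+1)}\otimes E.$$
Both tensors are symmetric in their $V$ factors and in their $W$ factors. Matrices of order $N$ act on $E$ by left multiplication.

Take independent standard Gaussian vectors $\xi\in V$ and $\eta\in W$. Let $\widehat P$ and $\widehat Q$ be the associated $E$-valued Wick polynomials in $\xi$ and $\eta$. They have degree $d=2q+1$, and
$$\|\widehat P\|_{L^2}\|\widehat Q\|_{L^2}=(q+1)!\,q!\,\|P\|_F\|Q\|_F.$$

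We claim that
$$\mathbb E\big\langle\widehat Q,\,L(\xi\otimes\eta\otimes I_n^{\otimes h})\widehat P\big\rangle=((q+1)!)^2\,\Gamma_{r,s,h}.\tag{3.2}$$
In (G1), the $q+1$ copies of $\xi$ in $\widehat P$ must be matched with the $q$ copies in $\widehat Q$ and the one inside $L$. Likewise, the $q+1$ copies of $\eta$ in $\widehat Q$ must be matched with the other $q+1$ copies. There are $((q+1)!)^2$ such pairings. By symmetry, each contributes $\Gamma_{r,s,h}$.

Since $\|I_n\|_\sigma=1$, the matrix in (3.2) has norm at most $\|\xi\|_\sigma\|\eta\|_\sigma$, by (3.1). Apply Hölder's inequality with exponents $d+1$, $2+2/d$ and $2+2/d$. By (G2) and (G3), the left side of (3.2) has modulus at most
$$C(n+d+1)(1+2/d)^d\,\|\widehat P\|_{L^2}\|\widehat Q\|_{L^2}.$$
As $(1+2/d)^d\le e^2$, we obtain
$$|\Gamma_{r,s,h}|\le C\,\frac{n+2q+2}{q+1}\,\|P\|_F\|Q\|_F.$$
The lemma follows because $q\le p$ and $q+1\ge(p+1)/m$. □

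**Theorem 3.** There is a constant $K_m\ge1$ with the following property. Let $L$ be a contractive pencil of any order on $\mathbb S^{[m,n]}$, let $v$ be uniform on the unit sphere, and put
$$M_k=\mathbb E\operatorname{tr}L(v^{\otimes m})^{2k}.$$
Then, for every integer $k\ge0$,
$$M_{k+1}\le K_m\Big(\frac{k+1}{n+k}\Big)^{m-2}M_k.\tag{3.3}$$

*Proof.* Let $g$ be standard Gaussian in $\mathbb R^n$ and put $X=L(g^{\otimes m})$. Let $P,Q$ be symmetric tensors of orders $a,b$ with matrix entries. Apply (G1), treating the $m$ copies of $g$ in $X$ as separate factors. Suppose $r$ of them are paired with $P$, $s$ with $Q$, and $2h$ with each other. Counting these pairings gives
$$\mathbb E\langle Q[g],XP[g]\rangle=\sum\frac{m!}{r!\,s!\,h!\,2^h}\,\frac{a!\,b!}{p!}\,\Gamma_{r,s,h},$$
where the sum is over $r+s+2h=m$ with $p=a-r=b-s\ge0$. It is empty if $|a-b|>m$.

We have $a!\,b!/p!\le\sqrt{a!\,b!}\,(p+m)^{m/2}$. For $a,b\le D$, Lemma 2 therefore gives
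$$|\mathbb E\langle Q[g],XP[g]\rangle|\le C(n+D)(D+1)^{m/2-1}\|P[g]\|_{L^2}\|Q[g]\|_{L^2}.$$
Now expand two matrix polynomials $\Phi_1,\Phi_2$ of degree at most $D$ into Wick polynomials. Each degree interacts with at most $2m+1$ degrees. By the Cauchy–Schwarz inequality,
$$|\mathbb E\langle\Phi_2,X\Phi_1\rangle|\le C(n+D)(D+1)^{m/2-1}\|\Phi_1\|_{L^2}\|\Phi_2\|_{L^2}.$$
Take $\Phi_1=X^k$, $\Phi_2=X^{k+1}$ and $D=m(k+1)$. This yields
$$\mathbb E\operatorname{tr}X^{2k+2}\le C(n+k)^2(k+1)^{m-2}\,\mathbb E\operatorname{tr}X^{2k}.$$

Finally, $\mathbb E\operatorname{tr}X^{2k}=M_k\,\mathbb E\|g\|^{2mk}$. The identity $\mathbb E\|g\|^{j+2}=(n+j)\mathbb E\|g\|^j$ gives
$$\mathbb E\|g\|^{2m(k+1)}\ge(n+k)^m\,\mathbb E\|g\|^{2mk}.$$
Combining these estimates proves (3.3). □

Since $M_0=N$, it follows that
$$\mathbb E\|L(v^{\otimes m})\|^{2k}\le NK_m^k(k/n)^{(m-2)k},\qquad k\ge1.\tag{3.4}$$
This will settle the case where $\alpha$ is bounded away from $1$. For $\alpha$ near $1$, we apply (3.3) on caps of every radius.

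**Lemma 3.** Put $c_0=2^{-48}/K_3$. Suppose that a pencil of order $N$ on $\mathbb S^{[3,n]}$ has distortion $1/(1-\varepsilon)$, where $0<\varepsilon<1$. Then, for every integer $1\le k\le c_0(n-1)$,
$$2N\ge(2^{11}\varepsilon)^{-k/4}.$$

*Proof.* For a function $f(x)=a+\mathcal Bx^3$ on the unit sphere, define $L(f)=aI+L(\mathcal B)$. If $f\ge0$, then $a\ge\rho(\mathcal B)$, so $L(f)\succeq0$. Thus $L$ preserves inequalities between such functions.

For a unit vector $u$, put $t=u^{\mathrm T}x$ and define $\mathcal B_u$ by $\mathcal B_ux^3=(3t\|x\|^2-t^3)/2$. Then $\rho(\mathcal B_u)=1$ and $\mathcal B_{-u}=-\mathcal B_u$. On the sphere, the function $p_u(x)=8-8\mathcal B_ux^3$ equals $(2+t)\|x-u\|^4$, so
$$\|x-u\|^4\le p_u(x)\le3\|x-u\|^4.$$

Let $P_u=L(p_u)\succeq0$. Let $\nu_u(r)$ be the number of its eigenvalues that are at most $r^4$, and let $\nu(r)$ be the average of $\nu_u(r)$ over $u$. Since $\|L(\mathcal B_u)\|\ge1-\varepsilon$, one of $P_u,P_{-u}$ has an eigenvalue at most $8\varepsilon$. Hence
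$$\nu(r_0)\ge\tfrac12,\qquad r_0=(8\varepsilon)^{1/4}.\tag{3.5}$$

*Step 1: a pencil at scale $r$.* Fix $u$ and $0<r\le1$. For tensors $\mathcal B$ on $u^\perp$, set
$$W=r^4I+P_u,\qquad L_u(\mathcal B)=rW^{-1/2}L(\mathcal B)W^{-1/2}.$$
Suppose $\rho(\mathcal B)\le1$. Then $|\mathcal Bx^3|\le\|x-u\|^3$. Also $r\delta^3\le\theta\delta^4+\theta^{-3}r^4$ for $\delta\ge0$ and $\theta>0$. Therefore
$$\pm rL(\mathcal B)\preceq\theta P_u+\theta^{-3}r^4I.\tag{3.6}$$
Taking $\theta=1$ shows that $L_u$ is contractive.

On the spectral subspace where $P_u>(r/\theta)^4$, the right side of (3.6) is at most $2\theta W$. This subspace has codimension $\nu_u(r/\theta)$. By the min–max principle, $L_u(\mathcal B)$ has at most $2\nu_u(r/\theta)$ eigenvalues of modulus above $2\theta$. Taking $\theta=2^{-j-2}$ and grouping the eigenvalues dyadically gives
$$\operatorname{tr}L_u(\mathcal B)^{2k}\le2\sum_{j\ge0}4^{-jk}\nu_u(2^{j+2}r).\tag{3.7}$$

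*Step 2: large eigenvalues.* For a unit vector $v\perp u$, let $u'=\sqrt{1-r^2}\,u+rv$. Then $\|u'-u\|\le\sqrt2\,r$ and $v^{\mathrm T}x\ge r-\|x-u'\|$. We use the inequalities $(1-z)^3\ge\frac18-4z^4$ for $z\ge0$, and $(a+b)^4\le8(a^4+b^4)$. On the sphere they give
$$r(v^{\mathrm T}x)^3\ge\tfrac18r^4-4p_{u'}(x),\qquad r^4+p_u(x)\le97r^4+24p_{u'}(x).$$
Let $\psi$ be a unit vector in the spectral subspace where $P_{u'}\le(r/4)^4$. Then
$$r\,\psi^{\mathrm T}L(v^{\otimes3})\psi\ge\tfrac7{64}r^4,\qquad\psi^{\mathrm T}W\psi\le98r^4.$$
The quotient of these two quadratic forms exceeds $2^{-10}$. By the min–max principle,
$$\operatorname{tr}L_u(v^{\otimes3})^{4k}\ge2^{-40k}\nu_{u'}(r/4).\tag{3.8}$$

*Step 3: comparison of scales.* Applying (3.3) $k$ times to $L_u$, in dimension $n-1$, gives
$$\mathbb E_v\operatorname{tr}L_u(v^{\otimes3})^{4k}\le\Big(\frac{2K_3k}{n-1}\Big)^k\mathbb E_v\operatorname{tr}L_u(v^{\otimes3})^{2k}.$$
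The factor on the right is at most $2^{-47k}$. Combine this with (3.7) and (3.8), and average over $u$. The vector $u'$ is then uniform on the sphere. Replacing $r$ by $4r$, we obtain
$$\nu(r)\le2\cdot2^{-7k}\sum_{j\ge0}4^{-jk}\nu(2^{j+4}r),\qquad0<r\le\tfrac14.$$

Let $S=\sup_{r\ge r_0}r^{-k}\nu(r)$, which is finite and positive. For $r_0\le r\le1/4$, the last inequality gives
$$r^{-k}\nu(r)\le2\cdot8^{-k}S\sum_{j\ge0}2^{-jk}\le S/2.$$
For $r\ge1/4$, we have $r^{-k}\nu(r)\le4^kN$. Hence $S\le4^kN$, and (3.5) yields $1/2\le(4r_0)^kN$. □

Lemma 3 is empty in small dimensions. The next lemma covers them.

**Lemma 4.** Let $n\ge2$ and $0\le\varepsilon<1$. If a pencil of order $N$ on $\mathbb S^{[m,n]}$ has distortion $1/(1-\varepsilon)$, then
$$25\,\varepsilon\,(2N+1)^{2m+2}\ge1.$$

*Proof.* Restrict to $n=2$ and replace $L$ by $L\oplus(-L)$. Put $J=2N+1$, and take unit vectors $u_i$ at angles $i\pi/J$, for $1\le i\le J$. The matrices $R_i=I-L(u_i^{\otimes m})$ satisfy $0\preceq R_i\preceq2I$. There are unit vectors $\psi_i\in\mathbb R^{2N}$ with $\psi_i^{\mathrm T}R_i\psi_i\le\varepsilon$.

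Let $\ell_i$ be a linear form of norm one that vanishes at $u_i$. Fix $i\ne j$. Since $\sin(\pi/J)\ge2/J$, we can write $u_i^{\mathrm T}x=a\ell_i(x)+b\ell_j(x)$ with $|a|,|b|\le J/2$. As $m\ge3$, each term of the $m$th power is divisible by $\ell_i^2$ or by $\ell_j^2$. Thus $u_i^{\otimes m}=\mathcal B+\mathcal B'$, where, on the unit circle,
$$|\mathcal Bx^m|\le J^m\ell_i(x)^2,\qquad|\mathcal B'x^m|\le J^m\ell_j(x)^2.$$

On the circle we also have $|u_i^{\mathrm T}x|^m+\ell_i(x)^2\le1$, so $\rho(u_i^{\otimes m}\pm J^{-m}\mathcal B)\le1$. Hence $\pm L(\mathcal B)\preceq J^mR_i$. In the same way, $\pm L(\mathcal B')\preceq J^mR_j$. Since $I=R_i+L(\mathcal B)+L(\mathcal B')$, inequality (2.2) gives
$$|\psi_i^{\mathrm T}\psi_j|\le(1+2J^m)\sqrt{2\varepsilon}\le5J^m\sqrt\varepsilon.$$
The $J$ vectors $\psi_i$ are linearly dependent, so their Gram matrix is not strictly diagonally dominant. Therefore $5J^{m+1}\sqrt\varepsilon\ge1$. □

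**Theorem 4.** Let $n\ge2$ and $\alpha>1$. The least order $N$ of a pencil on $\mathbb S^{[m,n]}$ with distortion $\alpha$ satisfies
$$c\,\Lambda(n,\alpha)\le\log N\le C\,\Lambda(n,\alpha).$$

*Proof.* The upper bound is Theorem 2. A pencil with finite distortion is injective, so
$$N(N+1)/2\ge\dim\mathbb S^{[m,n]}>n(n+1)/2.$$
Thus $N\ge n+1\ge3$. With $\eta=1-\tau^2$, it remains to prove
$$\log N\ge cn\log(1/\eta).\tag{3.9}$$

Take $k=\lceil\log N\rceil\le2\log N$ in (3.4). Since $\|L(v^{\otimes m})\|\ge1/\alpha$ for every unit vector $v$, we get $\alpha^{-2}\le eK_m(k/n)^{m-2}$. Hence $\log N\ge cn\tau^2$.

Put $\eta_0=(2^{11}m)^{-2}$. If $\eta\ge\eta_0$, then $\log(1/\eta)\le\tau^2/\eta_0$, and (3.9) follows.

Now let $\eta<\eta_0$. The number $\varepsilon=1-1/\alpha$ satisfies $\varepsilon\le m\eta$, so $2^{11}\varepsilon\le\sqrt\eta$. If $c_0(n-2)<1$, then $n$ is bounded, and Lemma 4 gives (3.9).

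Otherwise, send each cubic form $\mathcal Bx^3$ in the first $n-1$ variables to $x_n^{m-3}\mathcal Bx^3/\gamma$, where
$$\gamma=\max_{0\le t\le1}t^{m-3}(1-t^2)^{3/2}.$$
This embeds $\mathbb S^{[3,n-1]}$ linearly in $\mathbb S^{[m,n]}$ and preserves $\rho$. Lemma 3, with $k=\lfloor c_0(n-2)\rfloor\ge cn$, gives $\log(2N)\ge\frac k8\log(1/\eta)$. This proves (3.9). □

We can now prove the main result.

**Theorem 5.** Let $m\ge3$ and $n\ge3$.

(i) For every $\alpha>1$, the least size $N$ of a $\rho$-principle with ratio $\alpha$ satisfies
$$c\,\Lambda(n,\alpha)\le\log N\le C\,\Lambda(n,\alpha),\qquad\Lambda(n,\alpha)=\log n+n\log\frac1{1-\alpha^{-2/(m-2)}}.$$
The upper bound is achieved by an unconstrained polynomial objective, affine in $\mathcal A$, with no exceptional tensors. No $\rho$-principle has ratio $1$.

(ii) For odd $m$, the same statements hold for $\lambda_{\max}$-principles.

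(iii) For even $m$, no $\lambda_{\max}$-principle has a finite ratio.

*Proof.* (i) Combine Theorems 1 and 4, and use $\Lambda(n-1,\alpha)\ge\Lambda(n,\alpha)/2$. A principle with ratio $1$ would have every ratio $\alpha>1$. This is impossible, because $\Lambda(n,\alpha)\to\infty$ as $\alpha\downarrow1$.

(ii) In this case $\lambda_{\max}=\rho$.

(iii) Suppose the ratio is finite. Applying (2.4) to all positive multiples of $\mathcal B$ shows that $L(\mathcal B)\preceq0$ exactly when $\lambda_{\max}(\mathcal B)\le0$. Define $\mathcal E$ by $\mathcal Ex^m=\|x\|^m$, and put $R=L(\mathcal E)\succeq0$. Then $\pm L(\mathcal B)\preceq tR$ exactly when $\rho(\mathcal B)\le t$. So $R^{-1/2}L(\cdot)R^{-1/2}$ has distortion $1$, contrary to Lemma 4. □

**Remark 1.** Solving for $\alpha$ shows that the best ratio of a $\rho$-principle with at most $N$ variables satisfies
$$\alpha\asymp(n/\log N)^{m/2-1}\qquad\text{for }n^C\le N\le e^n.$$
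In particular, the ratio $n^{m/2-1-\delta}$, for $0<\delta<m/2-1$, requires at least $\exp(cn^{2\delta/(m-2)})$ variables. At the other end, the least size with ratio $1+\varepsilon$ satisfies $\log N\asymp n\log(1/\varepsilon)$, uniformly in $n\ge3$ and $0<\varepsilon\le1/2$.

**Remark 2.** The last step of (iii) also follows from the known fact that nonnegative forms of even degree at least four, in at least two variables, cannot be described by a linear matrix inequality [22].

## 4. Examples

The loss $(n/\log N)^{m/2-1}$ already occurs for very simple tensors.

**Theorem 6.** Consider a $\mu$-principle of size $N$ on $\mathbb S^{[m,n]}$, where $n\ge3$. Let $u$ be a unit vector, and let $y$ minimize $F_{u^{\otimes m}}$. Let $k\ge\max\{1,\log N\}$ be an integer, and suppose
$$1<\beta\le c\,(n/k)^{m/2-1}.$$
Choose $v$ uniformly on the unit sphere of $u^\perp$, and put $\mathcal A=u^{\otimes m}+\beta v^{\otimes m}$. With probability at least $1-e^{-k}$, the following hold.

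(i) The point $y$ is second-order critical for $F_{\mathcal A}$. Its value is $\omega(1)$, whereas the minimum is $\omega(\beta)$.

(ii) Suppose also that the minimizers of $F_{u^{\otimes m}}$ form, near $y$, a $C^1$ submanifold whose tangent space at $y$ is the kernel of the Hessian. Then $y$ is a local minimizer of $F_{\mathcal A}$.

*Proof.* Take $L$ and $H$ from Lemma 1 with $\lambda=1$. By (3.4) in dimension $n-1$ and Markov's inequality,
$$\|L(v^{\otimes m})\|\le e\sqrt{K_m}\,\Big(\frac k{n-1}\Big)^{m/2-1}$$
except with probability at most $Ne^{-2k}\le e^{-k}$. For small enough $c$, this gives $\|L(\beta v^{\otimes m})\|\le1/2$. Lemma 1 and (2.3) now prove (i), and show that $\nabla^2F_{\mathcal A}(y)\succeq H/2$.

For (ii), work in a chart and let $Z$ be the submanifold of minimizers. By Lemma 1, every point of $Z$ is critical for $F_{\mathcal A}$ with value $\omega(1)$. Suppose that $y_i\to y$ and $F_{\mathcal A}(y_i)<\omega(1)$. Let $z_i$ be a nearest point of $Z$ to $y_i$. Along a subsequence, $(y_i-z_i)/\|y_i-z_i\|$ converges to a unit vector $d\perp\ker H$. Taylor's formula gives
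$$\frac{F_{\mathcal A}(y_i)-F_{\mathcal A}(z_i)}{\|y_i-z_i\|^2}\longrightarrow\frac12d^{\mathrm T}\nabla^2F_{\mathcal A}(y)d\ge\frac14d^{\mathrm T}Hd>0,$$
which is a contradiction. □

**Example 1.** For each fixed $t\ge0$, the function (1.1) is a $\lambda_{\max}$-principle of size $n$, with
$$\omega(\lambda)=\min_{r\ge0}\Big(\frac{r^{2m}}{2m}-\frac{\lambda r^m}m-\frac{tr^2}2\Big).$$
Theorems 5 and 6 apply to every modification by smooth penalties, shifts or extra variables that remains affine in $\mathcal A$ and satisfies (2.1).

**Example 2.** Let $(\pi_y)_{y\in\mathcal M}$ be a family of probability measures on the sphere that contains all point masses, and whose moments of order $m$ are $C^2$ in $y$. Mixtures of a fixed number of atoms are one such family. Then
$$F_{\mathcal A}(y)=-\int\mathcal Ax^m\,d\pi_y(x)$$
is a $\lambda_{\max}$-principle with $\omega(\lambda)=-\lambda$. The lower bounds apply however the family is parametrized.

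**Example 3.** Unfoldings, partial traces, slices and their weighted direct sums are linear maps $\mathcal A\mapsto X(\mathcal A)$ into rectangular matrices. The symmetric matrix with off-diagonal blocks $X$ and $X^{\mathrm T}$ has the same norm as $X$. By Theorem 4, no such map of polynomial size approximates the spectral norm within $o((n/\log n)^{m/2-1})$. By restriction to symmetric tensors, the same lower bound holds for general tensors.

## 5. Conclusions

For the exact variational principles of Definition 1, we determined the logarithm of the number of variables needed to make every second-order critical point an $\alpha$-approximation of $\rho(\mathcal A)$. The bounds match up to a factor depending only on $m$, for all $m\ge3$, $n\ge3$ and $\alpha>1$. Within this class, a sphere covering combined with Auchmuty's matrix principle is optimal in that sense.

The lower bounds concern the existence of bad critical points. They do not estimate how often a given algorithm reaches one, and they are not running-time bounds for arbitrary algorithms. The proofs use both the exactness condition (2.1) and the way $\mathcal A$ enters the objective. They leave open whether efficiently computable objectives with general nonlinear dependence on $\mathcal A$ can improve the exponent $m/2-1$.
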